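# A Short Proof of the Disturbance Gain Bound for Online Robust Control with Limited Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a known linear system with time varying costs, whose controller sees the next $N$ costs and disturbances exactly. The stage costs are at least $\underline\alpha\sigma(x)$, and the optimal $N$-step cost is at most $\overline\alpha\sigma(x)$ plus $\overline\gamma^2$ times the disturbance energy. Muthirayan, Kalathil and Khargonekar studied the receding horizon controller that replans every $N/2$ steps. Their main theorem gives it the disturbance gain $(2\zeta+O(1/N))\overline\gamma^2$ when $\sigma(x_1)=0$, $\zeta>1$, $\zeta\ge\overline\alpha/\underline\alpha$ and $N>4\zeta^3$. We prove this theorem by writing one inequality along the closed-loop trajectory and summing it twice, over the planning times and over all times. The proof never compares two successive plans, and it has no recursion to solve. It gives an explicit $O(1/N)$ term and a finite gain for every even $N>2(\zeta-1)^2$. A short variation recovers their bound for general overlaps, provided that after the final time the costs either vanish or still satisfy the assumptions.

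## I. Introduction

A basic question about a feedback controller is how much cost a disturbance of given energy can cause. For linear systems with quadratic costs known in advance, this is the subject of $\mathcal H_\infty$ control [2]. In online control the costs may be general and are revealed only shortly before they are incurred. Performance is then usually measured by regret against a class of policies [3].

Muthirayan, Kalathil and Khargonekar [1] studied the *disturbance gain*, the ratio of total cost to disturbance energy, in the online setting with preview. Their Receding Horizon Controller (RHC) optimizes over $N$ steps and applies half of the plan before optimizing again. They bound its gain by a Lyapunov analysis of the optimal value. In this work we ask: *how little is needed to prove that bound?*

### A. Main Contribution

We prove the main theorem of [1] under its original hypotheses. Suppose that the cost bounds of Assumption 2 below hold, $\sigma(x_1)=0$, $\zeta>1$, $\zeta\ge\overline\alpha/\underline\alpha$, and $N>4\zeta^3$ is even. Then the total cost satisfies
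$$
J\le\Big(2\zeta+\frac{8\zeta(\zeta-1)^2}{N}\Big)\overline\gamma^2\sum_{t=1}^T\|w_t\|^2 .
$$

The proof uses one observation: *the unused part of an optimal plan is itself optimal, so the assumed cost bound applies to it at every time step.* Let $Y$ be the total state penalty at the replanning times. Summing the observation over the planning times bounds $J$ in terms of $Y$. Summing it over all times counts each term of $Y$ exactly $N/2$ times, and so bounds $Y$ in terms of $J/N$. Eliminating $Y$ gives the theorem.

### B. Comparison to Relevant Literature

The only earlier proof we know is that of [1], which builds on Grimm, Messina, Tuna and Teel [4]. It joins the old plan to a new continuation, selects the joining time by averaging, and compares successive optimal values. It then turns the comparison into a contraction, regroups the disturbance windows, and unrolls the resulting recursion.

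Our proof of the main theorem examines one plan at a time and needs none of these constructions. Averaging survives only as a sum over all times.

The bound on the tail of an optimal plan is not new. Without disturbances it appears in Grüne [5] and in Grüne, Pannek, Seehafer and Worthmann [6, Lemma 3.3, (11)], where it is combined with a second inequality comparing successive plans. Our contribution is to show that the tail bound alone gives the constant $2\zeta$. All the facts we use are proved below.

### C. Notations

We write $a_{s:t}=(a_s,\dots,a_t)$, and $[s,t]$ for the set of integers from $s$ to $t$. The Euclidean norm is $\|\cdot\|$. Empty sums are zero.

## II. Problem Preliminaries

The setting is that of [1]. The state $x_t\in\mathbb R^n$ and input $u_t\in\mathbb R^m$ obey
$$
x_{t+1}=Ax_t+Bu_t+w_t, \tag{1}
$$
with $A$ and $B$ known. At time $t$ the controller knows $x_t$, the cost functions $c_{t:t+N-1}$ and the disturbances $w_{t:t+N-1}$. The total cost and the scaled disturbance energy are
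$$
J:=\sum_{t=1}^Tc_t(x_t,u_t),\qquad E:=\overline\gamma^2\sum_{t=1}^T\|w_t\|^2 .
$$
The optimal $N$-step cost is
$$
V_t(x,w_{t:t+N-1}):=\inf_{\tilde u_{t:t+N-1}}\sum_{j=t}^{t+N-1}c_j(\tilde x_j,\tilde u_j), \tag{2}
$$
where $\tilde x_t=x$ and $\tilde x_{j+1}=A\tilde x_j+B\tilde u_j+w_j$.

**Assumption 1 (Disturbance).** The disturbances lie in a compact set.

**Assumption 2 (System).** There are a continuous function $\sigma:\mathbb R^n\to[0,\infty)$ and constants $\underline\alpha,\overline\alpha,\overline\gamma>0$ such that, for all $t\in[1,T]$ and all $x$, $u$ and $v_{0:N-1}$:

(i) $c_t$ is continuous and non-negative;

(ii) $c_t(x,u)\ge\underline\alpha\sigma(x)$;

(iii) $V_t(x,v_{0:N-1})\le\overline\alpha\sigma(x)+\overline\gamma^2\sum_{k=0}^{N-1}\|v_k\|^2$.

As in [1], we put $\beta:=\underline\alpha/\overline\alpha\le1$. We will not need Assumption 1 or continuity.

Two conventions are implicit in [1]. First, the problems solved by the controller have minimizers, since otherwise the policy is undefined. Any choice of minimizer is allowed. Second, $w_t=0$ for $t>T$, since the gain accounts only for $w_{1:T}$. The costs $c_t$ for $t>T$ are non-negative functions, possibly zero.

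## III. Related Works

*Online Control with Predictions*: In [7] and [8], the authors bound the dynamic regret of predictive controllers for linear systems under convexity conditions on the costs. In [9], the authors bound the attenuation achieved for nonlinear systems by the standard RHC, which replans at every step. Their argument tracks the change in the optimal value, as does that of [1].

*Receding Horizon Control without Terminal Conditions*: In [4], the authors prove stability for long horizons by locating a state of small cost on the optimal trajectory. In [5] and [6], the authors obtain performance estimates from a linear program, and [6] allows several inputs of each plan to be applied. These works concern time invariant problems without disturbances.

*Finite-Step Lyapunov Functions*: In [10], the authors use the state measure itself, sampled every several steps, as a Lyapunov function for multi-step predictive control. Our use of $\sigma$ at the planning times is in the same spirit. Their multi-step schemes impose the decrease as a constraint, whereas the controller here is unconstrained.

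## IV. Online Robust Control: Algorithm and Main Result

The policy $\pi_{\rm op}$ of [1] has an integer parameter $M\in[1,N-1]$, the overlap between successive planning windows. Put
$$
H:=N-M,\qquad t_i:=(i-1)H+1 .
$$

> **Algorithm 1** ($\pi_{\rm op}$, from [1]). At each planning time $t_i\le T$:
>
> 1. Compute a minimizer of (2) with $t=t_i$ and $x=x_{t_i}$. Call it *plan $i$*.
> 2. Apply its inputs at times $t_i,\dots,t_{i+1}-1$, stopping after time $T$.

The following is Theorem 1 of [1], with the remainder made explicit.

**Theorem 1.** *Suppose Assumption 2 holds, and use $\pi_{\rm op}$ with $M=N/2$. Let $\sigma(x_1)=0$, and let $\zeta>1$ satisfy $\beta\ge1/\zeta$ and $N>4\zeta^3$. Then, for every $T>N$,*
$$
J\le(2\zeta+\rho(N))\,\overline\gamma^2\sum_{t=1}^T\|w_t\|^2,\qquad \rho(N)=\frac{8\zeta(\zeta-1)^2}{N}.
$$

We derive it in Section V from a bound that allows any initial state.

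**Remark 1.** The proof does not use the linearity of (1). It applies unchanged to any known dynamics $x_{t+1}=f_t(x_t,u_t,w_t)$ that satisfy Assumption 2 and the conventions of Section II.

## V. Detailed Analysis

**Theorem 2.** *Suppose Assumption 2 holds, and use $\pi_{\rm op}$ with $1\le M\le N/2$. Let $\zeta\ge1/\beta$, and suppose that*
$$
q:=\frac{(\zeta-1)^2}{H}<1 .
$$
*Then, for every $T\ge1$,*
$$
J\le\frac{\overline\alpha\sigma(x_1)+2\zeta E}{1-q}.
$$

The proof is in Appendix A. For $M=N/2$ the condition $q<1$ reads $N>2(\zeta-1)^2$, which is weaker than $N>4\zeta^3$.

### A. Proof of Theorem 1

Here $H=N/2$ and $N>4\zeta^3>4(\zeta-1)^2$, so $q=2(\zeta-1)^2/N<1/2$. Hence $1/(1-q)\le1+2q$. Since $\sigma(x_1)=0$, Theorem 2 gives
$$
J\le2\zeta(1+2q)E=(2\zeta+\rho(N))E. \qquad\blacksquare
$$

### B. The Constant for General Overlaps

Theorem 2 of [1] states that, for $N\ge2M$ and $M>1/\beta^2$,
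$$
J\le O(\sigma(x_1))+\omega_{\rm op}E,\qquad \omega_{\rm op}=\frac{2-\beta+\kappa(M)}{\beta\,\big(1-1/(\beta^2M)\big)}, \tag{3}
$$
where
$$
\kappa(M)=\frac{3}{\beta M}+\frac{1}{(\beta M)^2}-\frac1M>0 .
$$
For large $M$ this constant approaches $2/\beta-1$, so (3) does not follow from our Theorem 2. It follows after changing one of the two sums. This variation is not needed for Theorem 1.

**Theorem 3.** *In addition to the hypotheses of Theorem 2, suppose either that Assumption 2 also holds for $t>T$, or that $c_t\equiv0$ for $t>T$. Then*
$$
J\le\frac{\overline\alpha\sigma(x_1)+(2\zeta-1)E}{1-q}.
$$

The proof is in Appendix B. The additional condition only specifies the costs in windows that extend past $T$. The proof in [1] likewise applies Assumption 2 throughout its planning windows.

To obtain (3), take $\zeta=1/\beta$. Then $2\zeta-1=(2-\beta)/\beta$, and $H\ge M$ gives $q\le1/(\beta^2M)<1$. Thus (3) holds even with $\kappa(M)$ replaced by zero.

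**Remark 2.** The recursion marked (e) in the appendix of [1] has a contraction factor $a$ and charges three consecutive disturbance blocks with weights $\beta$, $1+\beta$ and $1$. By our calculation, summing it gives the coefficient $(2+2\beta)/(1-a)$, which exceeds $\omega_{\rm op}$ by $2+a+\beta$. Our proofs do not depend on that step, and Theorems 1 and 3 confirm the constants announced in [1].

## VI. Conclusion

We gave a short proof of the disturbance gain theorem of [1] for receding horizon control with exact limited preview. Under Assumption 2, the principle of optimality yields one inequality at each time, and two sums of that inequality yield the theorem. The argument also makes the remainder explicit and lowers the preview sufficient for a finite gain from $N>4\zeta^3$ to $N>2(\zeta-1)^2$. We do not claim that these constants are optimal.

## Appendix A: Proof of Theorem 2

Along the closed-loop trajectory, for $t\le T$, put
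$$
\ell_t:=c_t(x_t,u_t),\qquad y_t:=\frac{\overline\alpha}{\zeta}\,\sigma(x_t),\qquad e_t:=\overline\gamma^2\sum_{j=t}^{t+N-1}\|w_j\|^2 .
$$
For $t>T$ put $\ell_t=y_t=0$. Since $\overline\alpha/\zeta\le\underline\alpha$, Assumption 2(ii) gives $c_t(x_t,u)\ge y_t$ for every $u$ and every $t\le T$. Let $Y:=\sum_{i\ge2}y_{t_i}$.

**The inequality.** Fix $s\le T$, say $t_i\le s<t_{i+1}$. Let $R_s$ be the cost of plan $i$ over its remaining stages $[s,t_i+N-1]$.

The preview is exact, so plan $i$ passes through $x_s$. Its remaining inputs are optimal from $x_s$ over these stages, since a better choice would improve the plan. These stages form an initial segment of $[s,s+N-1]$, and costs are non-negative. With Assumption 2(iii), this gives
$$
R_s\le V_s(x_s,w_{s:s+N-1})\le\zeta y_s+e_s . \tag{4}
$$

The plan is applied until time $t_{i+1}$ or the end of the task. Its window contains $t_{i+1}$ because $M\ge1$, and its stage cost there is at least $y_{t_{i+1}}$. Therefore
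$$
\boxed{\ \sum_{t=s}^{t_{i+1}-1}\ell_t+y_{t_{i+1}}\le\zeta y_s+e_s\ } \tag{5}
$$

**Sum over the planning times.** Add (5) over $s=t_i\le T$. Since $N\le2H$, each disturbance lies in at most two planning windows. Hence
$$
J+Y\le\overline\alpha\sigma(x_1)+\zeta Y+2E . \tag{6}
$$

**Sum over all times.** Add (5) over $s\in[1,T]$, keeping only $\ell_s$ from the sum on the left and using $y_s\le\ell_s$ on the right. Each term of $Y$ occurs $H$ times, and each disturbance occurs at most $N\le2H$ times. Hence
$$
J+HY\le\zeta J+2HE . \tag{7}
$$

By (7), $Y\le(\zeta-1)J/H+2E$. Since $\zeta\ge1$, substituting this in (6) gives
$$
J\le\overline\alpha\sigma(x_1)+(\zeta-1)Y+2E\le\overline\alpha\sigma(x_1)+qJ+2\zeta E .
$$
As $J$ is finite and $q<1$, the theorem follows. $\blacksquare$

## Appendix B: Proof of Theorem 3

Keep the notation of Appendix A. Let $t_1,\dots,t_K$ be the planning times in $[1,T]$. Plan $i$ ends at time $r_i:=t_i+N-1$. Write $P_i$ for its total cost and $z_i$ for its last stage cost. With $r_0:=1$, put
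$$
C_i:=\sum_{t=t_i}^{t_{i+1}-1}\ell_t,\qquad D_i:=\overline\gamma^2\sum_{t=r_{i-1}}^{r_i-1}\|w_t\|^2,\qquad Z:=\sum_{i<K}z_i .
$$
The intervals defining the $D_i$ are disjoint, so $\sum_iD_i\le E$. We repeat the two sums with $Z$ in place of $Y$.

**Sum over the planning times.** We use the standard comparison of successive plans [6, Lemma 3.3, (12)], at the last stage only. For $i<K$, form a candidate for plan $i+1$ by following plan $i$ on $[t_{i+1},r_i-1]$. This costs $P_i-C_i-z_i$ and reaches the last state $\xi$ of plan $i$.

There remain the $H+1\le N$ stages $[r_i,r_{i+1}]$. Their cost depends on the disturbances only through $w_{r_i:r_{i+1}-1}$. Apply Assumption 2(iii) at time $r_i$ to these disturbances followed by zeros, and then apply 2(ii). The infimum of the remaining cost is at most
$$
\overline\alpha\sigma(\xi)+D_{i+1}\le\zeta z_i+D_{i+1}.
$$
If $r_i>T$ and the costs vanish after $T$, the remaining cost is zero, and the bound $\zeta z_i+D_{i+1}$ holds trivially. In either case, optimality of plan $i+1$ gives
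$$
C_i+P_{i+1}\le P_i+(\zeta-1)z_i+D_{i+1}.
$$

The first plan does not depend on $w_{r_1}$, so Assumption 2(iii) gives $P_1\le\overline\alpha\sigma(x_1)+D_1$. Also $C_K\le P_K$. Adding these inequalities yields
$$
J\le\overline\alpha\sigma(x_1)+(\zeta-1)Z+E . \tag{8}
$$

**Sum over all times.** For $i<K$ and $t_i\le s<t_{i+1}$, we have $s<r_i$. Thus (4) gives $\ell_s+z_i\le R_s\le\zeta\ell_s+e_s$. Adding over $s\in[1,t_K-1]$ yields
$$
HZ\le(\zeta-1)J+2HE . \tag{9}
$$

Substituting (9) in (8), we obtain $(1-q)J\le\overline\alpha\sigma(x_1)+(2\zeta-1)E$. $\blacksquare$
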